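\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{An Upper Bound Theorem for Intersections of Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper asks how many vertices an intersection of $m$ balls of equal radius in
$\mathbb{R}^n$ can have. The vertices are exactly the points which maximize the distance to a
given point and keep doing so when that point is moved slightly. The answer is classical for
$n=3$, where it is $2m-4$.

We prove that for every $n\geq 3$ there are at most $(n-3)\,c(m,n+1)+2(m-n+1)$ vertices, where
$c(m,d)$ is the number of facets of the cyclic $d$-polytope with $m$ vertices. No assumption is
made on the position of the balls. The bound is attained for all $m$ if $n\leq 6$, and for all
$n$ if $m\leq n+3$. In the other cases it is attained up to a factor of at most $(n-3)/2$. In
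particular the maximum has order $m^{\lceil n/2\rceil}$ for each $n\geq 4$, so in odd dimensions
$n\geq5$ equal balls can produce a full power of $m$ more vertices than half-spaces. For arbitrary
radii we prove the bound $(n-1)\,c(m,n+1)+2$, which is attained for all $m$ if $n\leq 4$.
\end{abstract}

\section{Introduction}
Let $m>n\geq 2$ and write $[m]=\{1,\hdots,m\}$. Given centers $C_k\in\mathbb{R}^n$ and radii
$r_k>0$ for $k\in[m]$, put
\begin{align}\label{E1}
&f_k(x)=\|x-C_k\|^2-r_k^2, \qquad h(x)=\max_{k\in[m]}f_k(x), \nonumber\\
&\mathcal{Q}=\bigcap_{k=1}^m\bar{\mathcal{B}}(C_k,r_k)=\{x \mid h(x)\leq 0\}, \qquad
A(x)=\{k \mid f_k(x)=h(x)\},
\end{align}
where $\bar{\mathcal{B}}$ stands for a closed ball. A point $x$ is a \emph{vertex} of
$\mathcal{Q}$ if $h(x)=0$ and the normals $x-C_k$, $k\in A(x)$, span $\mathbb{R}^n$. It is a
\emph{simple} vertex if moreover $|A(x)|=n$. When the radii are equal, $\mathcal{Q}$ is called a
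ball polyhedron.

Costandin \cite{cos23} studies, for a given point $C_0$, the problem
\begin{align}\label{E2}
\max_{x\in\mathcal{Q}}\|x-C_0\|.
\end{align}
He is interested in the number of solutions, and in situations where the solution is a vertex
shared by all the points near $C_0$. The search for vertices is continued in \cite{cos26}. This
leads to the question treated here: how many vertices can $\mathcal{Q}$ have? We denote the maximum
by $V_n(m)$ for equal radii and by $V^{\star}_n(m)$ for arbitrary radii.

For half-spaces the answer is McMullen's Upper Bound Theorem \cite{mcmullen}. Let
\begin{align}\label{E3}
c(m,d)=\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}
+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.
\end{align}
Then a $d$-polytope with at most $m$ vertices has at most $c(m,d)$ facets, and dually one with at
most $m$ facets has at most $c(m,d)$ vertices. For balls, the following is known:
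\begin{enumerate}
\item One has $V_3(m)=2m-4$. This goes back to the proofs of V\'azsonyi's conjecture by Gr\"unbaum,
Heppes and Straszewicz \cite{grunbaum,heppes,straszewicz}; see \cite{kmp} for a detailed account.
The argument uses Euler's formula for planar graphs.

\item The lifting of power diagrams to $\mathbb{R}^{n+1}$ \cite{aurenhammer} gives
$V^{\star}_n(m)=O(m^{\lceil n/2\rceil})$. Replacing half-spaces by large balls gives
$V_n(m)\geq c(m,n)$, which has order $m^{\lfloor n/2\rfloor}$. The two exponents differ for odd
$n$, and for $V_3$ the smaller one is correct. We have not found the exponent of $V_n$ for odd
$n\geq5$ in the literature. For \emph{unions} of equal balls, Edelsbrunner and Pach \cite{ep} show
that even the Betti numbers can have order $m^{\lceil n/2\rceil}$.

\item In general the faces of a ball polyhedron need not be connected and need not form a lattice.
For this reason much of the combinatorial theory concerns subclasses, such as the standard ball
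polyhedra \cite{blnp,survey}. The closest earlier result is Bezdek's recent upper bound theorem for
the subclass of \emph{basic} ball polyhedra \cite{bezdek}. These obey the same bounds as
$n$-polytopes, so they have at most $c(m,n)$ vertices.
\end{enumerate}

We prove an upper bound theorem for the vertices of all ball polyhedra (Theorem \ref{T1}):
\begin{align}\label{E4}
V_n(m)\leq (n-3)\cdot c(m,n+1)+2(m-n+1) \qquad \text{for } n\geq 3.
\end{align}
We then construct intersections which attain it for every $m$ in the dimensions $n\leq 6$
(Theorem \ref{T2}). The exact values are:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
$n$ & half-spaces: $c(m,n)$ & equal balls: $V_n(m)$\\ \hline
$3$ & $2m-4$ & $2m-4$\\
$4$ & $m(m-3)/2$ & $(m-2)(m-3)$\\
$5$ & $(m-3)(m-4)$ & $(m-2)(m-3)(m-4)/3$\\
$6$ & $m(m-4)(m-5)/6$ & $(m-5)^3+(m-5)$
\end{tabular}
\end{center}
For $n\geq 7$ the construction comes within a factor $(n-3)/2$ of (\ref{E4}). Hence
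$V_n(m)=\Theta(m^{\lceil n/2\rceil})$ for all $n\geq4$, and the smaller exponent in dimension three
is an exception. For arbitrary radii we obtain the exact maximum up to dimension four.

Several ingredients are borrowed. The axis of the points equidistant from $n$ centers, which meets
$\partial\mathcal{Q}$ at most twice, is used in \cite{cos23}; we count along all such axes at once.
Exact face counts through the lifted polytope were carried out by Seidel \cite{seidel} for Voronoi
diagrams. The signs of barycentric coordinates play the same role here as in the Morse theory of
Bauer and Edelsbrunner \cite{be}. Our construction is in the spirit of Shemer's sewing of neighborly
polytopes \cite{shemer}.

\section{Geometry Results}
We shall use the following identity, valid whenever $f_k(x)=0$:
\begin{align}\label{E5}
2(x-C_k)^T(y-x)=f_k(y)-\|y-x\|^2 \qquad \forall y\in\mathbb{R}^n.
\end{align}

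\subsection{The upper bound}
If $\mathcal{Q}$ has empty interior then it has at most one point and the bounds below are trivial.
So assume that it has an interior point $z$. The first lemma reduces the count to general position.

\begin{lemma}\label{L1}
A sufficiently small change of the centers and radii does not decrease the number of vertices.
\end{lemma}
\begin{proof}
Each vertex is one of the at most two common points of $n$ spheres with affinely independent
centers, so there are finitely many. It is therefore enough to fix a vertex $x$ and a sequence of
data $(C'_k,r'_k)\to(C_k,r_k)$, and to show that the perturbed sets $\mathcal{Q}'$ eventually have
vertices $x'$ with $x'\to x$.

The cone generated by $x-C_k$, $k\in A(x)$, has dimension $n$. Choose a vector $w$ in it which is not
in the span of any $n-1$ of the vectors $x-C_1,\hdots,x-C_m$. By (\ref{E5}), $x$ is the only
maximizer of $w^Ty$ over $\mathcal{Q}$. Let $x'$ maximize $w^Ty$ over $\mathcal{Q}'$. Every limit
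point of the $x'$ lies in $\mathcal{Q}$, and each point $(1-\theta)x+\theta z$ with $0<\theta\leq1$
eventually lies in $\mathcal{Q}'$. Hence $x'\to x$.

By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem,
\begin{align}\label{E6}
w=\sum_{k\in J'}\mu'_k\,(x'-C'_k), \qquad \mu'_k\geq 0,
\end{align}
where the spheres indexed by $J'$ pass through $x'$ and their normals are linearly independent. By
(\ref{E5}) we have $2(x'-C'_k)^T(x'-z)\geq -f'_k(z)$, and the right side tends to $-f_k(z)>0$. Taking
the scalar product of (\ref{E6}) with $x'-z$ shows that the $\mu'_k$ are bounded. If $|J'|<n$ along
a subsequence, then passing to the limit in (\ref{E6}) contradicts the choice of $w$. So eventually
$|J'|=n$, and $x'$ is a vertex. \qed
\end{proof}

Let $\hat C_k=(C_k,\|C_k\|^2-r_k^2)\in\mathbb{R}^{n+1}$. Since
$f_k(x)=\|x\|^2+(-2x,1)^T\hat C_k$, the set $A(x)$ indexes those $\hat C_k$ which maximize the linear
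form given by $(-2x,1)$. By Lemma \ref{L1} we may move the centers slightly so that
\begin{enumerate}
\item[(a)] any $n+1$ of the centers $C_k$ are affinely independent;
\item[(b)] any $n+2$ of the points $\hat C_k$ are affinely independent.
\end{enumerate}
Indeed, the determinants involved are nonzero polynomials in the centers. By (b), $|A(x)|\leq n+1$
for all $x$. Call $v$ a \emph{node} if $|A(v)|=n+1$. By (a) there are finitely many nodes. Adding the
same small number to all the $r_k^2$ preserves (a), (b) and the nodes, so we may also assume that
\begin{enumerate}
\item[(c)] $h(v)\neq0$ at every node $v$.
\end{enumerate}
Equal radii stay equal under these changes.

An \emph{edge} is a nonempty set $W_\sigma=\{x \mid \sigma\subseteq A(x)\}$ with
$\sigma\subset[m]$, $|\sigma|=n$. It is a closed convex part of the axis on which the $f_k$,
$k\in\sigma$, agree. For $i\notin\sigma$ and $k\in\sigma$ the function $f_i-f_k$ is affine, and by
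(a) it is not constant on this axis. So $W_\sigma$ is not the whole axis, and by (b) it is not a
single point. Thus an edge is a segment or a ray, and its endpoints are the nodes $v$ with
$\sigma\subset A(v)$. Each node is an endpoint of $n+1$ edges. Writing $N$, $E$ and $B$ for the
numbers of nodes, of all edges and of rays, we get
\begin{align}\label{E7}
2E=(n+1)N+B.
\end{align}

Every vertex of $\mathcal{Q}$ is a zero of $h$ on an edge. On an edge, $h$ is a strictly convex
quadratic function. We say that an edge \emph{ascends} at its endpoint $v$ if the derivative of $h$
at $v$, taken into the edge, is nonnegative. The next lemma is the only place where the equality of
the radii is used for the upper bound.

\begin{lemma}\label{L2}
At each node at least one edge ascends. If the radii are equal, at least two edges ascend.
\end{lemma}
\begin{proof}
Write the node as $v=\sum_{k\in A(v)}\alpha_kC_k$ with $\sum_k\alpha_k=1$. Fix $i\in A(v)$ and let
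$w$ be the direction in which the edge $W_{A(v)\setminus\{i\}}$ leaves $v$. The number $C_k^Tw$ is
the same for all $k\in A(v)\setminus\{i\}$. For such $k$ we have $(C_i-C_k)^Tw>0$, because $f_i-f_k$
becomes negative along the edge. The derivative of $h$ in the direction $w$ is
\begin{align*}
2(v-C_k)^Tw=2\alpha_i\,(C_i-C_k)^Tw.
\end{align*}
So the edge ascends if and only if $\alpha_i\geq0$. At least one $\alpha_i$ is positive.

If the radii are equal, the vectors $C_k-v$, $k\in A(v)$, have a common length $\rho>0$, and
$\sum_k\alpha_k(C_k-v)=0$. If $\alpha_i$ were the only positive coefficient, the triangle inequality
would give $\alpha_i\rho\leq\sum_{k\neq i}|\alpha_k|\rho=(\alpha_i-1)\rho$, which is impossible. \qed
\end{proof}

\begin{lemma}\label{L3}
The set $\mathcal{Q}$ has at most $(n-1)N+B$ vertices. If the radii are equal and $n\geq3$, it has
at most $(n-3)N+B$ vertices.
\end{lemma}
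\begin{proof}
For an edge $W$ with endpoint $v$ define
\begin{align*}
\omega(v,W)=\begin{cases}
1, & h(v)<0,\\
2, & h(v)>0 \text{ and $W$ ascends at $v$},\\
0, & \text{otherwise}.
\end{cases}
\end{align*}
We claim that $h$ has at most $2-\sum_v\omega(v,W)$ zeros on $W$, the sum being over the endpoints
of $W$. Suppose that some endpoint has weight $2$. Then $h$ is positive and strictly increasing
along $W$. There is no zero, and the other endpoint, if it exists, has weight $0$. Suppose now that
no endpoint has weight $2$. A strictly convex function on an interval has at most two zeros, at most
one if it is negative at an endpoint, and none if it is negative at two endpoints. This proves the
claim.

Summing over the edges and using (\ref{E7}), the number of vertices is at most
\begin{align*}
(n+1)N+B-\sum_{v}\sum_{W\ni v}\omega(v,W).
\end{align*}
If $h(v)<0$, the inner sum is $n+1$. If $h(v)>0$, by Lemma \ref{L2} it is at least $2$, and at
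least $4$ for equal radii. Both statements follow. \qed
\end{proof}

\begin{theorem}\label{T1}
For all $m>n$ one has
\begin{align}
V_n(m)&\leq (n-3)\cdot c(m,n+1)+2(m-n+1) &&\text{if } n\geq3, \label{E8}\\
V^{\star}_n(m)&\leq (n-1)\cdot c(m,n+1)+2 &&\text{if } n\geq2. \label{E9}
\end{align}
\end{theorem}
\begin{proof}
If $m=n+1$ then $N=1$, $B=n+1$ and $c(m,n+1)=2$, so Lemma \ref{L3} gives both bounds.

Let $m\geq n+2$. By (b), $\Delta=\text{conv}(\hat C_1,\hdots,\hat C_m)$ is a simplicial
$(n+1)$-polytope, and by (a) none of its facets is vertical. Call a facet upper or lower according
as the last coordinate of its outer normal is positive or negative. The nodes $v$ correspond to the
upper facets, through the normals $(-2v,1)$. The rays correspond to the ridges which lie in exactly
one upper facet, that is, in exactly one lower facet. If $N'$ is the number of lower facets, the
Upper Bound Theorem gives
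\begin{align}\label{E10}
N+N'\leq c(m,n+1).
\end{align}

The facets of a polytope which are visible from a generic outside point form the beginning of a
shelling, by Bruggesser and Mani \cite{bm}; see \cite[Section 8.2]{ziegler}. Take this point far
below $\Delta$. We obtain an order $F_1,\hdots,F_{N'}$ of the lower facets such that, for $i\geq2$,
the set $F_i\cap(F_1\cup\hdots\cup F_{i-1})$ is a union of $j_i\geq1$ ridges. With $j_1=0$ we have
\begin{align*}
B=\sum_{i=1}^{N'}(n+1-2j_i).
\end{align*}
Hence $B\leq(n-1)N'+2$. Moreover, if $j_i=1$ then the vertex of $F_i$ opposite to the shared ridge
lies in no earlier facet. This happens at most $m-n-1$ times, so
\begin{align*}
B\leq(n-3)N'+4+2(m-n-1)=(n-3)N'+2(m-n+1).
\end{align*}
Insert these two estimates for $B$ in Lemma \ref{L3} and apply (\ref{E10}). \qed
\end{proof}

\begin{remark}
For $n=3$ the coefficient of $c(m,n+1)$ in (\ref{E8}) vanishes and $2m-4$ remains. This accounts
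for the linear bound in three dimensions. The next subsection shows that no such cancellation occurs
in any higher dimension.
\end{remark}

\subsection{Construction of intersections with many vertices}
The construction raises the dimension by two. It has to keep track of all the initial parts of a list
of balls, which motivates the following definitions.

A list of $m$ balls has \emph{profile} $\nu=(\nu_1,\hdots,\nu_m)$ if, for each $e\in[m]$, the
intersection of its first $e$ balls has at least $\nu_e$ simple vertices.

Let $\mathbb{S}^d$ be the unit sphere of $\mathbb{R}^{d+1}$, $d\geq1$. A \emph{list on
$\mathbb{S}^d$} is a list of affine functions $\varphi_j(u)=a_j^Tu+b_j$, $j\in[m]$, on
$\mathbb{R}^{d+1}$. A point $u\in\mathbb{S}^d$ is a \emph{corner} of $\varphi_1,\hdots,\varphi_e$ if
these functions are nonnegative at $u$, exactly $d$ of them vanish there, and the gradients of those
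$d$ functions together with $u$ form a basis. There are finitely many corners, and by the implicit
function theorem they persist under small changes of the coefficients. The list has profile $\nu$ if
$\varphi_1,\hdots,\varphi_e$ have at least $\nu_e$ corners for each $e$.

Finally, define the profile $\Sigma\nu$ by
\begin{align*}
(\Sigma\nu)_\ell=\sum_{e=1}^{\ell-2}\nu_e \qquad \forall \ell\in[m].
\end{align*}

\begin{lemma}\label{L4}
If a list of balls of arbitrary radii in $\mathbb{R}^d$ has profile $\nu$, then there is a list on
$\mathbb{S}^d$ with profile $\nu$ and with $b_j=-1$ for all $j$.
\end{lemma}
\begin{proof}
Scale so that all $r_j<1$. The inverse stereographic projection
$u=(u',u_{d+1})=(2x,1-\|x\|^2)/(1+\|x\|^2)$ is a diffeomorphism of $\mathbb{R}^d$ onto an open
subset of $\mathbb{S}^d$, and
\begin{align*}
\frac{-f_j(x)}{1+\|x\|^2}=C_j^Tu'+\frac{r_j^2-\|C_j\|^2+1}{2}\,u_{d+1}
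+\frac{r_j^2-\|C_j\|^2-1}{2}.
\end{align*}
The constant term is negative. Let $\varphi_j$ be the right side divided by the absolute value of
that term. Then simple vertices are mapped to corners. \qed
\end{proof}

The next lemma is the main step of the construction.

\begin{lemma}\label{L5}
If a list on $\mathbb{S}^d$ has profile $\nu$, then there is a list of balls in $\mathbb{R}^{d+2}$
with profile $\Sigma\nu$. If $b_j=-1$ for all $j$, the balls can be chosen of radius $1$.
\end{lemma}
\begin{proof}
Perturb $a_2,a_3,\hdots,a_m$ in this order, so slightly that no corner is lost, to achieve that
$\varphi_{e+1}$ vanishes at no corner of $\varphi_1,\hdots,\varphi_e$, for every $e<m$. For a small
$\epsilon>0$ define
\begin{align}\label{E11}
p_j=\epsilon^j, \qquad C_j=\left(\tfrac12\,p_j^2\,a_j,\ p_j\right)\in\mathbb{R}^{d+1}\times\mathbb{R},
\qquad r_j^2=1+p_j^2\,(1+b_j).
\end{align}
If $b_j=-1$ then $r_j=1$. For $x=(u,t)\in\mathbb{R}^{d+1}\times\mathbb{R}$ and $s=1-\|x\|^2$,
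expanding the square gives
\begin{align}\label{E12}
-f_j(x)=s+2p_jt+p_j^2\left(\varphi_j(u)-\tfrac14\,p_j^2\|a_j\|^2\right).
\end{align}

Fix $\ell\leq m$, $e\leq\ell-2$ and a corner $u^{\star}$ of $\varphi_1,\hdots,\varphi_e$. We shall
associate to them a simple vertex of the intersection of the first $\ell$ balls. Let $I\subseteq[e]$
be the set of the $d$ indices with $\varphi_j(u^{\star})=0$, and put
\begin{align*}
i=e+1, \qquad \gamma=\varphi_i(u^{\star})\neq0, \qquad
k=\begin{cases} i+1, & \gamma>0,\\ \ell, & \gamma<0.\end{cases}
\end{align*}
Then $i<k\leq\ell$. The vertex will lie on the spheres indexed by $I\cup\{i,k\}$.

Treat $s$ as an independent variable and substitute $2t=p_i\tau$ and $s=p_ip_k\xi$. The relation
$s=1-\|x\|^2$ becomes $g_0=0$, where
\begin{align*}
g_0=\|u\|^2-1+\tfrac14\,p_i^2\tau^2+p_ip_k\xi,
\end{align*}
and the right side of (\ref{E12}) becomes
\begin{align*}
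p_ip_k\,\xi+p_ip_j\,\tau+p_j^2\left(\varphi_j(u)-\tfrac14\,p_j^2\|a_j\|^2\right).
\end{align*}
For $j\in[\ell]$ let $g_j$ be this expression divided by the positive number listed below. Each
$g_j$ is a polynomial in $(\epsilon,u,\tau,\xi)$, and the last row gives its value at $\epsilon=0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c|c}
 & $j<i$ & $j=i$ & $i<j<k$ & $j=k$ & $k<j\leq\ell$\\ \hline
divisor & $p_j^2$ & $p_i^2$ & $p_ip_j$ & $p_ip_k$ & $p_ip_k$\\
$g_j$ at $\epsilon=0$ & $\varphi_j(u)$ & $\tau+\varphi_i(u)$ & $\tau$ & $\xi+\tau$ & $\xi$
\end{tabular}
\end{center}
Consider the $d+3$ equations $g_j=0$, $j\in\{0\}\cup I\cup\{i,k\}$, in the $d+3$ unknowns
$(u,\tau,\xi)$. At $\epsilon=0$ they read
\begin{align*}
\|u\|^2=1, \qquad \varphi_j(u)=0 \ \ (j\in I), \qquad \tau+\varphi_i(u)=0, \qquad \xi+\tau=0,
\end{align*}
and $(u^{\star},-\gamma,\gamma)$ is a solution. The Jacobian at this point is block triangular, and
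it is nonsingular because $u^{\star}$ is a corner. All the remaining $g_j$ are positive there:
\begin{enumerate}
\item if $j<i$ and $j\notin I$, then $g_j=\varphi_j(u^{\star})>0$;
\item an index with $i<j<k$ exists only if $\gamma<0$, and then $g_j=-\gamma>0$;
\item an index with $k<j\leq\ell$ exists only if $\gamma>0$, and then $g_j=\gamma>0$.
\end{enumerate}
By the implicit function theorem, for all small $\epsilon>0$ there is a nearby solution at which the
Jacobian is still nonsingular and these inequalities still hold. It gives a point $x=(u,t)$ which
lies on the $d+2$ spheres indexed by $I\cup\{i,k\}$ and in the interior of the other balls with index
at most $\ell$. For $\epsilon>0$ the substitution is invertible. Eliminating $s$ from the nonsingular
Jacobian by means of $s=1-\|x\|^2$ shows that the gradients of the $d+2$ functions $f_j$ at $x$ are
independent. So $x$ is a simple vertex.

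There are finitely many triples $(\ell,e,u^{\star})$, so one small $\epsilon$ serves for all of
them. For fixed $\ell$ the vertices obtained are distinct. Indeed, $e+1$ is the second largest index
of a sphere through $x$, and for fixed $e$ the point $x$ tends to $(u^{\star},0)$ as
$\epsilon\to0$. Their number is at least $\sum_{e\leq\ell-2}\nu_e$. \qed
\end{proof}

Combining the two lemmas gives:

\begin{corollary}\label{C1}
If a list of balls of arbitrary radii in $\mathbb{R}^d$ has profile $\nu$, then some list of unit
balls in $\mathbb{R}^{d+2}$ has profile $\Sigma\nu$.
\end{corollary}

We can now prove that Theorem \ref{T1} is sharp in the sense announced.

\begin{theorem}\label{T2}
Let $m>n$.
\begin{enumerate}
\item Equality holds in (\ref{E8}) for $n\in\{3,4,5,6\}$ and all $m$.
\item Equality holds in (\ref{E9}) for $n\in\{2,3,4\}$ and all $m$. That is,
\begin{align*}
&V^{\star}_2(m)=2m-2, \qquad V^{\star}_3(m)=(m-1)(m-2),\\
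&V^{\star}_4(m)=3(m-3)(m-4)+2.
\end{align*}
\item For $n\geq5$, with $\kappa=2$ if $n$ is odd and $\kappa=3$ if $n$ is even,
\begin{align}\label{E13}
V_n(m)\geq\kappa\cdot c(m,n+1)+2(m-n+1).
\end{align}
\item Equality holds in (\ref{E8}) for all $n\geq3$ if $m\leq n+3$.
\end{enumerate}
In particular, $V_n(m)=\Theta(m^{\lceil n/2\rceil})$ for each fixed $n\geq4$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{L5} and Corollary \ref{C1} to five starting lists. Binomial coefficients
$\binom{a}{b}$ with $a<b$ are taken to be zero.

\emph{Intervals.} The intervals $[-1/j,1/j]\subset\mathbb{R}$ have profile $\nu_e=2$. Corollary
\ref{C1} gives $V_3(m)\geq2(m-2)$.

\emph{Discs.} Let the first disc be the unit disc, and choose $m-1$ disjoint short closed arcs on
its boundary. For each arc take a disc whose boundary crosses the unit circle at the ends of the arc,
and which contains the complementary arc. The ends of the arcs are simple vertices, so the profile is
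$\nu_e=2e-2$. Hence $V^{\star}_2(m)\geq2m-2=c(m,3)+2$. By Corollary \ref{C1},
\begin{align*}
V_4(m)\geq\sum_{e=1}^{m-2}(2e-2)=(m-2)(m-3)=c(m,5)+2(m-3).
\end{align*}

\emph{Arcs on $\mathbb{S}^1$.} Choose $m$ open arcs of $\mathbb{S}^1$ with disjoint closures, and
let $\varphi_j$ be negative on $\mathbb{S}^1$ exactly on the $j$-th arc. The profile is $\nu_e=2e$.
Apply Lemma \ref{L5} once and then Corollary \ref{C1} $q-1$ times. We obtain balls in
$\mathbb{R}^{2q+1}$, of radius $1$ if $q\geq2$, with profile $\Sigma^q\nu$. By induction on $q$ and
Pascal's rule,
\begin{align}\label{E14}
(\Sigma^q\nu)_m=2\binom{m-q}{q+1}=2\,c(m,2q+2)+2\binom{m-q-2}{q-1}.
\end{align}
For $q=1$ this gives $V^{\star}_3(m)\geq2\,c(m,4)+2$.

\emph{Caps on $\mathbb{S}^2$.} Begin with three mutually tangent caps with disjoint interiors. Then
repeatedly add the cap inscribed in a triangular gap between three mutually tangent caps, as in an
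Apollonian packing. The first two caps have one point of tangency, and the first $e\geq3$ caps have
$3e-6$. No such point lies in a third cap. Enlarge the $m$ caps slightly. Each point of tangency is
replaced by two transversal crossings of boundary circles, which lie outside all the other caps.
Let $\varphi_j$ be negative on $\mathbb{S}^2$ exactly in the interior of the $j$-th enlarged cap.
The profile is
\begin{align*}
\nu_1=0, \qquad \nu_2=2, \qquad \nu_e=6e-12 \quad (e\geq3),
\end{align*}
the last being the known maximum for a union of $e$ discs \cite{klps}. For $q\geq2$ apply Lemma
\ref{L5} once and Corollary \ref{C1} $q-2$ times. We obtain balls in $\mathbb{R}^{2q}$, of radius
$1$ if $q\geq3$, with profile $\Sigma^{q-1}\nu$. By induction on $q$,
\begin{align}\label{E15}
(\Sigma^{q-1}\nu)_m&=6\binom{m-q-1}{q}+2\binom{m-q-2}{q-2}\nonumber\\
&=3\,c(m,2q+1)+2\binom{m-q-2}{q-2}.
\end{align}
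For $q=2$ this gives $V^{\star}_4(m)\geq3\,c(m,5)+2$, which completes statement 2.

If the dimension $n$ is at least $5$, the last binomial coefficient in (\ref{E14}) or (\ref{E15})
has the form $\binom{m-n+j}{j}$ with $j\geq1$, so it is at least $m-n+1$. This proves (\ref{E13}).
Since $\kappa=n-3$ for $n=5$ and $n=6$, statement 1 is proved as well.

\emph{A truncated simplex.} It remains to prove statement 4 for $n\geq7$. Put $D=n-3$. Take a
regular simplex in $\mathbb{R}^D$ centered at the origin, with its vertices slightly outside
$\mathbb{S}^{D-1}$. There is $\theta\in(0,1/2)$ such that each edge $[x,y]$ of the simplex crosses
the sphere at $(1-\theta)x+\theta y$ and at $\theta x+(1-\theta)y$. Let
$\varphi_1,\hdots,\varphi_{D+1}$ be the barycentric coordinates, and let
\begin{align*}
\varphi_{D+2}=\varphi_1+\hdots+\varphi_q-\theta', \qquad q=\lfloor(D+2)/2\rfloor,
\end{align*}
with $\theta'$ slightly smaller than $\theta$. The inequalities
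$\varphi_1,\hdots,\varphi_{D+2}\geq0$ define a simple polytope with
$q+q(D+1-q)=\lfloor(D+2)^2/4\rfloor$ vertices, all outside the sphere. Each of its edges meets the
open unit ball. Indeed, an edge contained in an edge of the simplex contains the midpoint of the
latter, and the other edges tend to chords of the sphere as $\theta'\to\theta$. So each edge carries
two corners. Complete the list arbitrarily to length $m$. It has a profile with
\begin{align*}
\nu_{D-1}=2, \quad \nu_D=2D, \quad \nu_{D+1}=D(D+1), \quad
\nu_{D+2}=D\lfloor(D+2)^2/4\rfloor,
\end{align*}
and $\nu_e=0$ otherwise. Lemma \ref{L5} followed by Corollary \ref{C1} gives $m$ unit balls in
$\mathbb{R}^n$ whose intersection has at least
$(\Sigma^2\nu)_m=\sum_{e\leq m-4}(m-3-e)\,\nu_e$ vertices. For $m=n+1$, $n+2$, $n+3$ this sum equals
\begin{align*}
2D+4, \qquad D(D+5)+6, \qquad D\lfloor(D+6)^2/4\rfloor+8.
\end{align*}
The corresponding values of $c(m,n+1)$ are $2$, $D+5$ and $\lfloor(D+6)^2/4\rfloor$. So in each
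case the sum is the right side of (\ref{E8}). \qed
\end{proof}

\section{Application: Stable Maximizers of the Distance}
We return to the problem (\ref{E2}). Call $x\in\mathcal{Q}$ a \emph{stable maximizer} if it solves
(\ref{E2}) for all $C_0$ in some nonempty open set. The perturbation method of \cite{cos23} rests on
this property. The following elementary lemma identifies such points.

\begin{lemma}\label{L6}
If $\mathcal{Q}$ has nonempty interior, then its stable maximizers are exactly its vertices.
Moreover, each vertex is the unique solution of (\ref{E2}) for all $C_0$ in some nonempty open set.
\end{lemma}
\begin{proof}
Let $x$ be a vertex, and choose $J\subseteq A(x)$ such that the vectors $x-C_k$, $k\in J$, form a
basis. The points
\begin{align*}
C_0=x-\sum_{k\in J}\mu_k(x-C_k), \qquad \mu_k>0, \qquad \sum_{k\in J}\mu_k>1,
\end{align*}
form an open set. For such a point and $y\in\mathcal{Q}\setminus\{x\}$, (\ref{E5}) gives
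\begin{align*}
\|y-C_0\|^2-\|x-C_0\|^2&=\|y-x\|^2+2\sum_{k\in J}\mu_k(x-C_k)^T(y-x)\\
&\leq\Big(1-\sum_{k\in J}\mu_k\Big)\|y-x\|^2<0.
\end{align*}

Conversely, if $x$ solves (\ref{E2}) then $h(x)=0$ and $(x-C_0)^T(y-x)\leq0$ for all
$y\in\mathcal{Q}$. By the Karush--Kuhn--Tucker conditions, $x-C_0$ lies in the cone generated by
$x-C_k$, $k\in A(x)$. If this holds for an open set of points $C_0$, these vectors span
$\mathbb{R}^n$. \qed
\end{proof}

An intersection with at least two vertices has nonempty interior. So Lemma \ref{L6} and Theorems
\ref{T1} and \ref{T2} give the following.

\begin{theorem}\label{T3}
Over an intersection of $m$ equal balls in $\mathbb{R}^n$, $m>n\geq3$, the problem (\ref{E2}) has at
most $(n-3)\cdot c(m,n+1)+2(m-n+1)$ stable maximizers. This number is reached if $n\leq6$ or
$m\leq n+3$. For each fixed $n\geq4$ the largest possible number is
$\Theta(m^{\lceil n/2\rceil})$.
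\end{theorem}

\begin{remark}[Complexity analysis]
Fix $n\geq4$. For balls in general position, all the stable maximizers can be listed in
$O(m^{\lceil n/2\rceil})$ steps. One computes the polytope $\Delta$ by Chazelle's algorithm
\cite{chazelle} and then solves a quadratic equation on each edge $W_\sigma$. By Theorem \ref{T3}
this is optimal in the worst case, even for equal radii.
\end{remark}

\section{Conclusion}
We have bounded the number of vertices of an arbitrary intersection of balls by an explicit
expression in McMullen's numbers. For equal radii the bound is the exact maximum up to dimension six,
and it has the correct order in $m$ in every dimension $n\geq3$. For arbitrary radii it is the exact
maximum up to dimension four. The same numbers count the stable maximizers of the distance to a given
point.

We have not determined the exact value of $V_n(m)$ for $n\geq7$ and $m\geq n+4$. There the
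coefficient of $c(m,n+1)$ is only known to lie between $\kappa\in\{2,3\}$ and $n-3$. Our extremal
examples for $n=5,6$ come from polygons and $3$-polytopes all of whose edges cross a sphere twice.
Polytopes of higher dimension with this property belong to the scribability problems studied in
\cite{cp}. By Lemma \ref{L5} and Corollary \ref{C1}, any list on $\mathbb{S}^{n-4}$ with a larger
profile than ours would improve the lower bound for $V_n(m)$.

\end{document}
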